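# The Price of Dominance in Principal-Agent Reinforcement Learning: Hidden Actions Can Make Contracts Exponentially Expensive

Claude

*Autonomous unpublished manuscript*

## Abstract

Ivanov et al. (2024) steer several agents through an MDP with contracts that make a target policy dominant, assuming that the principal observes the joint action. We show that with hidden actions the cost of this guarantee can be exponential in the horizon.

Consider a team task repeated $T$ times, in which each agent's target action is its costliest and can be made dominant in a single round. A linear program gives a number $\kappa\ge0$ that measures how much of an agent's incentive pay its teammates control. When states record all past outcomes, the least expected payment that makes the target dominant is $\Theta(T)$ if $\kappa=0$ and $\Theta((1+\kappa)^T)$ otherwise. A unique equilibrium costs only $O(T)$. Some agent has $\kappa>0$ whenever there are no more outcomes than agents.

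If outcome distributions have full support, the blow-up survives two relaxations. It occurs when states record only the last $L>1/\kappa$ outcomes. It also occurs for approximate dominance, where, with full histories, we find the sharp threshold between linear and exponential cost. In a two-agent example, every scheme of subexponential cost leaves asymptotically the same gain from deviating as paying nothing.

## 1 Introduction

Contracts are an appealing way to coordinate AI agents that belong to different owners. The designer need not control how the agents are trained, and only has to pay for results. Ivanov, Dütting, Talgam-Cohen, Wang and Parkes (2024) develop this idea into *principal-agent reinforcement learning*. Their single-agent theory allows *hidden actions*, so that payments depend on noisy outcomes. Their multi-agent extension asks for *dominance*: following the principal's recommendation must be optimal against every policy of the other agents. This is a natural demand when the other agents are still learning.

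However, the two features are never combined, since the multi-agent model lets the principal observe the joint action. In many applications the principal sees only whether the team succeeded. We ask whether the guarantee extends to such settings at a reasonable price.

A small example shows the difficulty. Two agents either work, at cost $0.4$, or shirk. A task succeeds with probability $0.1$, $0.5$ or $0.9$ when zero, one or two of them work. A bonus of $1$ per success makes work weakly dominant, at an expected cost of $0.9$ per agent.

Now repeat the task. A teammate may relax after a success and work after a failure. Against this teammate a failure is valuable, so today's bonus must outweigh the teammate's influence on all later bonuses. The larger bonus in turn increases that influence as seen from the previous round. We prove that no payment scheme avoids this compounding. Over $50$ rounds, an expected payment of $45$ per agent makes work an equilibrium. Making work dominant against policies that see all past outcomes takes more than five million.

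**Our Contribution.** We first define an agent's *exposure* $\kappa$ (Section 2). It is zero when actions are observed, but with $m$ outcomes at most $m-1$ agents can have zero exposure.

We then study exact dominance in repeated *effort games*, where agents bear private costs, the target action is the costliest, and one-round dominance is feasible (Section 3). When states record the whole history, we determine the minimal cost up to a constant factor (Theorem 3.1). With discount factor $\gamma<1$, an infinite horizon and full support, a finite cost suffices exactly when $\gamma(1+\kappa)<1$.

Next, assuming full support, we consider approximate dominance at the initial state, which is what a learning principal would test (Section 4). An exponential lower bound holds in MDPs with a constant number of states per step, even if deviations may gain a small constant per step (Theorem 4.1). With full histories and $\kappa>0$, we identify the best gain per step that a subexponential budget can enforce. One fixed contract attains it (Theorem 4.2). This theorem allows general stage rewards and randomized contracts.

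Finally, we treat general MDPs in which deviations are uniformly detectable (Section 5). The rate $1+\kappa$ is never exceeded, and the target can be made the unique Markov perfect equilibrium at cost $O(T^2)$.

### 1.1 Related Work

Our requirement is condition (5) of Ivanov et al. (2024), which builds on the $k$-implementation of Monderer and Tennenholtz (2004). In normal-form games with observed actions, the latter make any pure Nash equilibrium dominant with no realized payment.

The closest negative result we know is due to Zhang et al. (2023). They show that in extensive-form games where only the trajectory is observed, dominance can be impossible with vanishing payments. We allow unlimited payments and determine how fast they must grow. Their "sandboxing" payments insure a player against the actions of others. Exposure measures the extent to which such insurance is impossible.

Wu et al. (2024) and Bollini et al. (2024) study contracts in hidden-action MDPs with one agent. Static team contracts go back to Holmström (1982), and Winter (2004) studies the cost of making effort the unique equilibrium. Che and Yoo (2001) and Chandrasekher (2015) analyze equilibria in repeated teams whose members observe one another. We know of no earlier exponential lower bound on the cost of dominance.

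We use several known ideas. The condition $\kappa=0$ is a relative of pairwise identifiability (Fudenberg, Levine and Maskin, 1994). The threshold in Theorem 4.2 compares a best case with a worst case, as in obvious dominance (Li, 2017). The weaker notion in Section 5 is the Markov perfect dominant strategy equilibrium of Wu et al. (2023). That reactive opponents can destroy dominance is familiar from dynamic mechanism design, which typically uses ex post notions instead (Bergemann and Välimäki, 2010).

## 2 Problem Setup

We describe one round (Section 2.1) and then the sequential model (Section 2.2).

### 2.1 The Static Hidden-Action Team Problem

A *stage game* has $k\ge2$ agents with finite action sets, each of size at least two. A joint action $\mathbf a$ gives agent $i$ a reward $r_i(\mathbf a)\in[0,1]$ and generates an outcome $o\sim\mathcal O(\mathbf a)$ in a finite set $O$. A *contract* is a vector $b\in\mathbb R^O_{\ge0}$ of payments. The principal wants a given profile $\mathbf a^*$ to be played.

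Whether an agent's target action is dominant depends only on that agent's contracts. We therefore fix one agent, use the following notation, and call the other agents its *teammates*.

- The agent's target action is $*$, and playing it is *obeying*.
- A joint action of the teammates is $j\in J$, and their target is $j^*$.
- $P_{a,j}=\mathcal O(a,j)$ and $P_j=P_{*,j}$.
- $\tau_{a,j}=\frac12\|P_j-P_{a,j}\|_1$ and $\tau=\min_{a\ne *,\,j}\tau_{a,j}$.

The game has *full support* if $p:=\min_{a,j,o}P_{a,j}(o)>0$. It is an *effort game* if each agent's reward depends only on its own action and is strictly smallest at its target action. In that case $g_a>0$ denotes the cost saved by playing $a\neq *$.

**Throughout, we assume that each agent's deviations are detectable:** some $z\in\mathbb R^O$ satisfies $(P_j-P_{a,j})\cdot z>0$ for all $a\ne *$ and all $j$. In an effort game this holds exactly when some contract makes obeying dominant in a single round.

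**Definition 2.1.** The agent's *exposure* is the value of the linear program

$$
\kappa=\min_{z\in\mathbb R^O}\ \max_{j,j'}\,(P_j-P_{j'})\cdot z
\qquad\text{s.t.}\qquad (P_j-P_{a,j})\cdot z\ge\tau_{a,j}\quad\forall a\ne *,\ j. \tag{1}
$$

The constraints say that $z$ can overcome any outcome-dependent temptation of range one. The objective is how far the teammates can move the obedient agent's expected pay.

**Proposition 2.2.** *If the distributions $\mathcal O(\mathbf a)$ are linearly independent, as they are when actions are observed, every agent has zero exposure. In any stage game, at most $|O|-1$ agents have zero exposure.*

In particular, every team whose only outcomes are success and failure has an exposed member. Our *running example* is the game from the introduction, where $\kappa=\tau=g_a=0.4$.

### 2.2 Hidden-Action Principal-Multi-Agent MDPs

The MDP has steps $t=0,\dots,T-1$, each with its own finite set of states, and starts in $s_0$. Every state $s$ carries a stage game and a target profile. A *contract policy* offers the agent a contract $b_s$ in state $s$. The next state is drawn from a distribution that depends on $s$ and the outcome. The discount factor is $\gamma=1$ unless stated otherwise.

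Policies are functions of the state. Let $V^{\pi,\sigma}(s)$ be the agent's value, including payments, when it plays $\pi$ and its teammates play $\sigma$. The contract policy is *incentive-compatible* (IC) if

$$
V^{*,\sigma}(s)\ge V^{\pi,\sigma}(s)\qquad\text{for all } s,\pi,\sigma. \tag{2}
$$

This is the dominance condition of Ivanov et al., imposed at the contracts actually offered. The *cost* $K$ is the expected discounted payment to the agent when everyone obeys. The *exploitability* is

$$
\varepsilon=\max_{\pi,\sigma}\ \bigl[V^{\pi,\sigma}(s_0)-V^{*,\sigma}(s_0)\bigr].
$$

Our lower bounds concern the MDP $\mathcal M_L$, for $L\in\{1,2,\dots,\infty\}$, which repeats one stage game and one target. Its state at time $t$ consists of $t$ and the last $\min(t,L)$ outcomes. Thus $\mathcal M_L$ has at most $|O|^L$ states per step. The MDP $\mathcal M_\infty$ is a game tree, in which contracts may depend on the whole history of outcomes. Asymptotic notation refers to $T\to\infty$ with the stage game and $L$ fixed.

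## 3 Purely Economic Setting

We first ask what exact dominance costs a principal who knows the model. For an effort game, let $\underline c$ and $\overline c$ be the minimum and maximum of $g_a/\tau_{a,j}$ over $a\neq *$ and $j$. Let $z$ solve (1), shifted so that its smallest entry is zero.

**Theorem 3.1.** *Consider $\mathcal M_\infty$ for an effort game.*

*(i) For $\gamma=1$, the minimal cost $K_T^*$ of an IC contract policy satisfies*

$$
\tau\,\underline c\,(1+\kappa)^{T-1}\ \le\ K_T^*\ \le\ \overline c\,(P_{j^*}\cdot z)\sum_{t=0}^{T-1}(1+\kappa)^t .
$$

*It is $\Theta((1+\kappa)^T)$ if $\kappa>0$, and $\Theta(T)$ if $\kappa=0$.*

*(ii) For $0<\gamma<1$, an infinite horizon and full support, an IC contract policy of finite cost exists if and only if $\gamma(1+\kappa)<1$.*

The proof is in Appendices A.2 and A.3. It builds a reference policy that lies halfway between the teammates' most helpful and most harmful actions in each state. Relative to this policy, the teammates can reward outcomes that suggest shirking and punish the others. IC then forces a scaled copy of the constraints of (1), and the objective of (1) bounds the teammates' influence one step earlier.

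In the running example,

$$0.4\cdot1.4^{T-1}\le K_T^*\le2.25\,(1.4^T-1).$$

With an infinite horizon and $\gamma\ge5/7$, no finite budget suffices. By contrast, in any repeated effort game, giving each agent its fixed contract $2\overline c z$ makes the target the unique Markov perfect equilibrium at cost $O(T)$. This follows by backward induction: continuation values under the target do not depend on the outcome, and obeying is strictly dominant in one round.

**Table 1:** Cost of each guarantee in $\mathcal M_\infty$ for an effort game. The last row assumes full support.

| | $\kappa=0$ | $\kappa>0$ |
|---|---|---|
| unique equilibrium | $O(T)$ | $O(T)$ |
| dominance | $\Theta(T)$ | $\Theta((1+\kappa)^T)$ |
| dominance, discounted infinite horizon | finite | finite iff $\gamma<1/(1+\kappa)$ |

## 4 Approximate Setting

Theorem 3.1 leaves two hopes for a learning principal. The blow-up might require exponentially many states, or it might disappear once (2) is relaxed. We address both.

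**Small state spaces.** A fixed window of past outcomes, like the frame stacks used in deep RL, is enough to cause the blow-up.

**Theorem 4.1.** *Consider $\mathcal M_L$ with $L<\infty$, for an effort game with full support.*

*(i) Suppose $\kappa L>1$, and let $\lambda>1$ solve $\kappa\sum_{d=1}^L\lambda^{-d}=1$. There are constants $c_0,C>0$, independent of $T$, such that every contract policy with exploitability $\varepsilon<T/C$ has cost*

$$K\ge c_0\,\lambda^{T-C\varepsilon}.$$

*(ii) If $|O|=2$ and $\kappa L<1/2$, one fixed contract, independent of $T$, is IC.*

For two outcomes, the theorem locates the critical window length within a factor of two. In the running example, dominance has linear cost when the state holds one past outcome. With three past outcomes, or eight states per step, it costs $\Omega(1.09^T)$. The extra outcomes have no effect on rewards or outcome probabilities, and they are as available to the principal as to the agents.

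**Approximation error.** For an arbitrary stage game, define

$$
\beta=\min_{b\in\mathbb R^O_{\ge0}}\Bigl[\max_{a,j}\bigl(r(a,j)+P_{a,j}\cdot b\bigr)-\min_j\bigl(r(*,j)+P_j\cdot b\bigr)\Bigr], \tag{3}
$$

where the maximum includes $a=*$. This is the smallest achievable gap, in one round, between the agent's best case and its worst case under obedience. In an effort game, $\kappa>0$ implies $\beta>0$ (Appendix A.1).

**Theorem 4.2.** *Consider $\mathcal M_\infty$ for any stage game with full support and $\kappa>0$.*

*(i) Offering a minimizer of (3) in every state gives $\varepsilon\le\beta T$ at cost $O(T)$.*

*(ii) For every $\alpha>0$ there is $c>0$ such that, for all large $T$, every contract policy with $\varepsilon\le(\beta-\alpha)T$ has cost at least $e^{cT}$. This also holds for randomized contract policies, with values and cost averaged over the principal's randomness.*

In the running example, the profiles (shirk, work) and (work, shirk) have the same outcome distribution. Hence $\beta\ge0.4$, and $b=0$ attains this value. Paying nothing has exploitability $0.4T$, and every scheme of cost $e^{o(T)}$ has exploitability at least $(0.4-o(1))T$.

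## 5 Extension to General MDPs

Repeated effort games are the worst case for a given exposure. There is also an affordable way to exclude bad equilibria, which was the original reason for requiring dominance.

Call the target *stagewise dominant* if, in every state, obeying is strictly best against every current action of the teammates, provided that everyone obeys afterwards. If this holds for all agents, backward induction shows that the target is the unique Markov perfect equilibrium.

**Proposition 5.1.** *Fix $\kappa\ge0$ and $\tau,Z>0$. Consider any MDP in which every state has all $\tau_{a,j}\ge\tau$ for $a\neq *$, and has a feasible point $z_s$ of (1) with objective at most $\kappa$ and $\max z_s-\min z_s\le Z$.*

*(i) There is an IC contract policy of cost $O((1+\kappa)^T)$ if $\kappa>0$, and of cost $O(T^2)$ if $\kappa=0$. The constants depend only on $\kappa$, $\tau$ and $Z$.*

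*(ii) The target can be made stagewise dominant at cost at most $ZT(T+1/\tau)$.*

## 6 Conclusion

The assumption of observed joint actions in Ivanov et al. (2024) can be weakened to zero exposure while keeping the cost of dominance polynomial. For repeated effort games with full histories, it can be weakened no further. When exposure is positive, stagewise dominance is an affordable replacement.

Our results concern a fixed deterministic target. They leave open whether secret randomized recommendations help, and where exactly the transition occurs for finite windows.

# Appendix

## A Proofs and Derivations

Over a finite horizon each state is visited at most once, so a randomized policy is a lottery over deterministic ones. The gain from deviating under a lottery over pairs $(\pi,\sigma)$ is the average of the gains of those pairs. We may therefore use such lotteries, and let the teammates correlate their actions, without changing (2) or $\varepsilon$.

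### A.1 Zero Exposure (Proof of Proposition 2.2)

Shifting and scaling $z$ in (1) shows that

$$
\kappa=0\iff\text{some } z \text{ has } P_j\cdot z=0 \text{ and } P_{a,j}\cdot z<0\ \text{ for all } a\ne *,\ j. \tag{4}
$$

If the distributions are linearly independent, we can solve $P_j\cdot z=0$ and $P_{a,j}\cdot z=-1$. This proves the first claim.

For the second, choose a deviation $a_l$ for each agent $l$, and put $d_l=\mathcal O(\mathbf a^*)-\mathcal O(a_l,\mathbf a^*_{-l})$. If agent $i$ has zero exposure, its vector $z_i$ from (4) satisfies $d_i\cdot z_i>0$, and $d_l\cdot z_i=0$ for $l\ne i$. The vectors $d_i$ of such agents are therefore linearly independent. Their entries sum to zero, so there are at most $|O|-1$ of them. ∎

We also record a consequence of (4). If $\beta=0$ in an effort game, a minimizer $b$ of (3) has $P_j\cdot b$ independent of $j$, and $P_{a,j}\cdot b\le P_j\cdot b-g_a$. Hence $\kappa=0$.

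### A.2 The Teammates' Influence Compounds

Consider $\mathcal M_L$ for an effort game, with finite $T$, any $\gamma\in(0,1]$, and a fixed contract policy. Write $so$ for the state that follows $s$ and outcome $o$. Let $W^\sigma(s)\ge0$ be the obedient agent's expected discounted payment from $s$ against $\sigma$, with $W^\sigma=0$ at time $T$. The advantage of a single deviation $a\neq *$ is

$$
\Delta^\sigma(s,a)=g_a+\mathbb E_{j\sim\sigma(s)}\sum_o\bigl(P_{a,j}(o)-P_j(o)\bigr)\bigl(b_s(o)+\gamma W^\sigma(so)\bigr).
$$

Set $\Delta^\sigma(s,*)=0$. Telescoping gives the performance difference identity (Kakade and Langford, 2002):

$$
V^{\pi,\sigma}(s_0)-V^{*,\sigma}(s_0)=\mathbb E_{\pi,\sigma}\sum_t\gamma^t\Delta^\sigma(s_t,a_t). \tag{5}
$$

The same identity holds from every state, so IC is equivalent to all advantages being nonpositive.

Fix a time $u\le T$ and a policy $\sigma^0$ of the teammates. For $1\le\ell\le u$, say that states at time $u-\ell$ have *depth* $\ell$. Call $\sigma$ *admissible* if it agrees with $\sigma^0$ from time $u$ on.

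**Lemma A.1.** *Suppose that $v_\ell\ge0$ and $\Delta^\sigma(s,a)\le v_\ell$ for every admissible $\sigma$, every $s$ of depth $\ell$ and every $a$. Let $f_1,\dots,f_u>0$ satisfy*

$$
f_\ell\le\underline c-\frac{v_\ell}{\tau}+\kappa\sum_{d=1}^{\min(L,\ell-1)}\gamma^df_{\ell-d}. \tag{6}
$$

*Then some admissible $\sigma^+$ has $W^{\sigma^+}(s)\ge\kappa\sum_{d=0}^{\ell-1}\gamma^df_{\ell-d}$ for every $\ell$ and every $s$ of depth $\ell$.*

*Proof.* Define an admissible reference policy $\bar\sigma$ by backward induction. At a state $s$ before time $u$, put $x_s(o)=b_s(o)+\gamma W^{\bar\sigma}(so)$. Let $j^+(s)$ maximize and $j^-(s)$ minimize $P_j\cdot x_s$. Let $\bar\sigma(s)$ choose each with probability $1/2$. With $e(s)=(P_{j^+(s)}-P_{j^-(s)})\cdot x_s$, we have

$$P_{j^\pm(s)}\cdot x_s=W^{\bar\sigma}(s)\pm e(s)/2.$$

Suppose the teammates start at a state $s$ of depth at least $n$, play $j^+$ (respectively $j^-$) for $n$ steps, and then follow $\bar\sigma$. By telescoping, the obedient agent's expected payment is

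$$
W^{\bar\sigma}(s)\pm\tfrac12\,\mathbb E\sum_{d=0}^{n-1}\gamma^de(s^{(d)}), \tag{7}
$$

where $s^{(d)}$ is the state $d$ steps after $s$.

We prove by induction on $\ell$ that $e(s)\ge\kappa f_\ell$ at depth $\ell$. Fix such a state $s$, at time $t$, and fix $a\ne *$ and $j$. Put

$$
n=\min(L,\ell-1),\qquad H=\kappa\sum_{d=1}^{n}\gamma^df_{\ell-d},\qquad O'=\{o:P_{a,j}(o)>P_j(o)\}.
$$

Let $\sigma$ play $j$ at $s$. At times $t+1,\dots,t+n$, let it play $j^+$ if the outcome at time $t$ was in $O'$, and $j^-$ otherwise. Elsewhere it follows $\bar\sigma$. Since $n\le L$, these states record the outcome at time $t$, so $\sigma$ is a function of the state. Since $n\le\ell-1$, it is admissible.

By (7) and the induction hypothesis, $\gamma W^\sigma(so)-\gamma W^{\bar\sigma}(so)$ is at least $H/2$ for $o\in O'$ and at most $-H/2$ for $o\notin O'$. Therefore

$$
v_\ell\ge\Delta^\sigma(s,a)\ge g_a+(P_{a,j}-P_j)\cdot x_s+\tau_{a,j}H .
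$$

Using $g_a\ge\tau_{a,j}\underline c$, $\tau_{a,j}\ge\tau$ and (6), we obtain

$$
(P_j-P_{a,j})\cdot x_s\ge\tau_{a,j}\bigl(\underline c-v_\ell/\tau+H\bigr)\ge\tau_{a,j}f_\ell .
$$

This holds for all $a\ne *$ and $j$, so $x_s/f_\ell$ is feasible in (1). Hence $e(s)\ge\kappa f_\ell$, which completes the induction.

Finally, let $\sigma^\pm$ be the admissible policies that play $j^\pm$ at all times before $u$. By (7), $W^{\sigma^+}(s)-W^{\sigma^-}(s)\ge\kappa\sum_{d=0}^{\ell-1}\gamma^df_{\ell-d}$. The lemma follows because $W^{\sigma^-}\ge0$. ∎

### A.3 The Cost of Exact Dominance (Proof of Theorem 3.1)

Define $y_\ell=1+\kappa\sum_{d=1}^{\ell-1}\gamma^dy_{\ell-d}$. Equivalently,

$$y_1=1,\qquad y_{\ell+1}=1-\gamma+\gamma(1+\kappa)y_\ell .$$

For $\gamma=1$ this gives $y_\ell=(1+\kappa)^{\ell-1}$.

**Lower bound.** Take an IC contract policy of cost $K$. Apply Lemma A.1 with $u=T$, $v_\ell=0$ and $f_\ell=\underline c\,y_\ell$. It gives $\gamma W^{\sigma^+}(s_0o)\ge\underline c\,(y_T-1)$ for every $o$.

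Fix $a\ne *$ and let $O'=\{o:P_{a,j^*}(o)>P_{j^*}(o)\}$. Let $\sigma$ play $j^*$ at $s_0$. It then follows $\sigma^+$ if the first outcome is in $O'$, and obeys forever otherwise.

In the sum defining $\Delta^\sigma(s_0,a)$, outcomes in $O'$ contribute at least $\tau_{a,j^*}\underline c\,(y_T-1)$. The others contribute at least

$$-\sum_{o\notin O'}P_{j^*}(o)\bigl(b_{s_0}(o)+\gamma W^\sigma(s_0o)\bigr)\ge-K.$$

Since the advantage is nonpositive,

$$
K\ge g_a+\tau_{a,j^*}\underline c\,(y_T-1)\ge\tau\,\underline c\,y_T. \tag{8}
$$

For $\gamma=1$ we also have $K\ge g_aT$, because the agent could always play $a$ against obedient teammates and still receive nonnegative payments.

**Upper bound.** With $\ell$ steps remaining, offer $\overline c\,y_\ell z$. Whatever the teammates do, the obedient agent's expected payment at that step lies in a fixed interval of length $\kappa\overline c\,y_\ell$. So, at a state $s$ with $\ell$ steps remaining, the numbers $\gamma W^\sigma(so)$ lie in an interval of length $\overline c\,(y_\ell-1)$. Against a current action $j$, the advantage of $a$ is at most

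$$g_a-\tau_{a,j}\overline c\,y_\ell+\tau_{a,j}\overline c\,(y_\ell-1)\le0.$$

Summing the payments under the target completes the proof of (i).

**Infinite horizon.** If $\gamma(1+\kappa)<1$, offer $\overline c\,y_\infty z$ everywhere, where $y_\infty=(1-\gamma)/(1-\gamma(1+\kappa))$. Since $\gamma\kappa y_\infty/(1-\gamma)=y_\infty-1$, the same estimate makes all advantages nonpositive. Payments are bounded, so (5) still holds and the policy is IC.

Conversely, take an IC policy of finite cost $K$. By full support, the continuation payment $W^*(s)$ under the target is finite at every state. Truncate the MDP after $T$ steps, and add $\gamma W^*(so)$ to each last payment $b_s(o)$. The cost is still $K$. The truncated policy is IC, because policies of the truncated game correspond to policies that obey from time $T$ on.

By (8), the sequence $y_T$ is bounded. As $\gamma<1$, the recurrence forces $\gamma(1+\kappa)<1$. ∎

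### A.4 Short Windows (Proof of Theorem 4.1)

**Part (i).** Put

$$
C_0=\kappa L^2+\lambda^L,\qquad \zeta=\underline c/C_0,\qquad \eta=\tau\zeta(\kappa L-1)>0,\qquad f_\ell=\zeta(\lambda^\ell+\ell).
$$

We claim that

$$
\kappa\sum_{d=1}^{\min(L,\ell-1)}f_{\ell-d}-f_\ell\ \ge\ \zeta\bigl((\kappa L-1)\ell-C_0\bigr)=\frac{\eta\ell}{\tau}-\underline c .
$$

For $\ell>L$, the exponential terms cancel by the choice of $\lambda$, and $\sum_{d=1}^L(\ell-d)\ge L\ell-L^2$. For $\ell\le L$, the left side is at least $-\zeta(\lambda^L+\ell)$, which suffices because $\kappa L\ell\le\kappa L^2$. Thus (6) holds with $v_\ell=\eta\ell$.

We now collect profitable deviations, working backwards in time. Start with $u=T$ and any $\sigma^0$. As long as some admissible $\sigma$, some state $s$ of depth $\ell\le u$ and some action $a$ satisfy $\Delta^\sigma(s,a)>\eta\ell$, do the following:

1. Mark the pair $(s,a)$.
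2. Replace $\sigma^0$ by $\sigma$, and $u$ by $u-\ell$.

Later iterations change the policy only at earlier times, so they preserve the advantages of marked pairs. When the process stops, these advantages sum to at least $\eta(T-u)$.

Let the agent deviate exactly at the marked pairs, against the final $\sigma^0$. Under any policies, every state is reached with probability at least $p^L$. By (5), $\varepsilon\ge p^L\eta(T-u)$. With $C=1/(p^L\eta)$, this gives $u\ge T-C\varepsilon>0$.

Since the process has stopped, Lemma A.1 applies with $v_\ell=\eta\ell$. It yields $W^{\sigma^+}(s_0)\ge\kappa f_u\ge\kappa\zeta\lambda^u$. On the other hand, each state-outcome pair has probability at least $p^{L+1}$ under the target. Hence

$$
W^{\sigma^+}(s_0)\le\sum_t\ \max_{s\text{ at time }t,\ o}b_s(o)\le p^{-(L+1)}K .
$$

The claim follows with $c_0=p^{L+1}\kappa\zeta$.

**Part (ii).** By detectability, one outcome, called success, is made more likely by obeying, for all $a\neq *$ and $j$. Its indicator solves (1). So $\kappa$ is the largest difference between the success probabilities of the distributions $P_j$. Pay $B$ per success.

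Fix $\sigma$ and $s$. Couple the two obedient runs that follow success and failure at $s$, using a maximal coupling of the outcomes at each step. Let $X$ be the expected number of later steps at which the outcomes differ.

The outcomes differ with probability zero when the states agree, and at most $\kappa$ otherwise. The states differ only if the outcomes differed in one of the previous $L$ steps. Thus $X\le\kappa L(1+X)$, and so

$$X\le\chi:=\frac{\kappa L}{1-\kappa L}<1.$$

The two continuation payments differ by at most $B\chi$. Against a current action $j$, the advantage of $a$ is therefore at most $g_a-\tau_{a,j}B(1-\chi)$. This is nonpositive for $B=\overline c/(1-\chi)$. ∎

### A.5 The Approximation Threshold (Proof of Theorem 4.2)

For (i), the value of any policy is at most $T$ times the maximum in (3). The value of obeying is at least $T$ times the inner minimum.

For (ii), we may assume $\alpha\le\beta$, since $\varepsilon\ge0$. We may also assume that contracts are deterministic. Indeed, replacing each random $b_s$ by its mean preserves the cost and the values of all policies that ignore the principal's randomness.

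Identify states with outcome histories $h$. The *payoff from $h$* is the sum of all payments, past and future, and all future rewards. Define:

- $M(h)$, the largest expected payoff from $h$ over all $(\pi,\sigma)$;
- $m(h)$, the smallest expected payoff of the obedient agent over all $\sigma$;
- $D(h)=M(h)-m(h)\ge0$;
- $R(h)$, the exploitability of the subgame at $h$.

We use the following averaging fact. Suppose that, from $h$, the agent obeys and the teammates follow some lottery over policies until a stopping time, reaching $h'$. Then

$$
\mathbb E\,R(h')\le R(h). \tag{9}
$$

To see this, let both sides switch at $h'$ to a pair attaining $R(h')$.

**Step 1: the gap $D$ is at least linear.** Before time $T$,

$$
M(h)=\max_{a,j}\bigl[r(a,j)+P_{a,j}\cdot M(h\,\cdot)\bigr],\qquad m(h)=\min_j\bigl[r(*,j)+P_j\cdot m(h\,\cdot)\bigr].
$$

Using the contract $b(o)=m(ho)\ge0$ in (3) gives $D(h)\ge\beta+\min_oD(ho)$. Therefore

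$$
D(h)\ge\beta\,(T-|h|). \tag{10}
$$

**Step 2: the teammates can imitate a deviation.** The convex hull of $\{P_{a,j}:a\ne *,\ j\in J\}$ meets the linear span of the $P_j$. Otherwise a separating vector would satisfy (4), contrary to $\kappa>0$.

So some distribution $\mu$ on pairs $(a,j)$ with $a\ne *$ has $\mathbb E_\mu P_{a,j}=\sum_j\omega_jP_j$. Summing coordinates shows that $\sum_j\omega_j=1$. Let $\nu$ mix $\mu$, with a small positive weight, and the uniform distribution on the pairs $(*,j)$. Put

$$Q_1=\mathbb E_\nu P_{a,j},\qquad Q_2=\mathbb E_\nu P_j .$$

If the weight is small enough, both lie in the convex hull of the $P_j$. Detectability gives $Q_1\ne Q_2$.

**Step 3: one block nearly doubles the gap.** Let $q_1=Q_1^{\otimes n}$ and $q_2=Q_2^{\otimes n}$ be the distributions of a block $x\in O^n$. Take $h$ with $|h|\le T-n$. Put $\psi(x)=M(hx)$ if $q_1(x)>q_2(x)$, and $\psi(x)=m(hx)$ otherwise.

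Draw $n$ independent pairs from $\nu$, and let the agent and its teammates play them from $h$. After a block $x$ with $q_1(x)>q_2(x)$, they follow a pair attaining $M(hx)$. After any other block, the agent obeys and the teammates enforce $m(hx)$.

This gives the agent at least $q_1\cdot\psi$. Obeying against the same teammates gives it at most $n+q_2\cdot\psi$. Hence

$$R(h)\ge(q_1-q_2)\cdot\psi-n.$$

The teammates can generate either block distribution while the agent obeys. Hence also $M(h)\ge\mathbb E_{q_2}M(hx)$ and $m(h)\le n+\mathbb E_{q_1}m(hx)$. Combining the three inequalities,

$$
\begin{aligned}
D(h)+R(h)+2n&\ge\sum_x\Bigl[q_2(x)\bigl(M(hx)-\psi(x)\bigr)+q_1(x)\bigl(\psi(x)-m(hx)\bigr)\Bigr]\\
&=\sum_x\max\{q_1(x),q_2(x)\}\,D(hx).
\end{aligned}
$$

With $q=(q_1+q_2)/2$ and $\varphi=\max\{q_1,q_2\}/q\in[1,2]$, this reads

$$
D(h)+R(h)+2n\ge\mathbb E_{x\sim q}\bigl[\varphi(x)D(hx)\bigr]. \tag{11}
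$$

Since $Q_1\neq Q_2$, we have $\mathbb E_q\varphi=1+\frac12\|q_1-q_2\|_1\to2$ as $n\to\infty$. Thus $\varphi\to2$ in probability.

**Step 4: constants and a starting history.** Choose $\delta\in(0,1)$ with $(1-\delta)^4\beta>\beta-\alpha$, and put $\theta=2-\delta$. Fix $n$ so large that

$$
\mathbb E_q[\theta/\varphi]<1\qquad\text{and}\qquad\frac{\mathbb E_q(\theta/\varphi-1)^+}{1-\mathbb E_q[\theta/\varphi]}\le\delta. \tag{12}
$$

Fix $a^\circ\ne *$ and an outcome $o^\circ$ with $\xi:=P_{a^\circ,j^*}(o^\circ)-P_{j^*}(o^\circ)>0$. Choose $n_0$ with $(1-p)^{n_0}\le\delta$. None of these choices depends on $T$.

Under the target, $o^\circ$ occurs within $n_0$ steps with probability at least $1-\delta$. Apply (9), stopping at its first occurrence or after $n_0$ steps. Some history $h_0=h^\circ o^\circ$ of length at most $n_0$ then has $R(h_0)\le\varepsilon/(1-\delta)$.

**Step 5: iterating the blocks.** Let $N=\lfloor\delta T/n\rfloor$, and take $T$ large enough that $n_0+nN\le T$. Draw $x_1,\dots,x_N$ independently from $q$, and put $h_d=h_0x_1\cdots x_d$. The teammates can generate this process while the agent obeys, by tossing one coin per block. By (9), $\mathbb E R(h_d)\le R(h_0)$.

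Define weights by $U_0=1$ and $U_{d+1}=\min\{1,\ U_d\,\varphi(x_{d+1})/\theta\}$. The variables $Y_d=1/U_d-1\ge0$ satisfy

$$
Y_{d+1}\le\frac{\theta}{\varphi(x_{d+1})}\,Y_d+\Bigl(\frac{\theta}{\varphi(x_{d+1})}-1\Bigr)^+ .
$$

By independence, (12) and induction, $\mathbb EY_d\le\delta$. Since $U_d\ge1-Y_d$, we get $\mathbb EU_d\ge1-\delta$.

Let $F_d=\mathbb E[U_dD(h_d)]$. Multiply (11) at $h_d$ by $U_d\le1$ and take expectations:

$$F_d+R(h_0)+2n\ge\theta F_{d+1}.$$

With $G=(R(h_0)+2n)/(\theta-1)$, this says $F_d-G\ge\theta(F_{d+1}-G)$. By (10) and the choice of $h_0$,

$$
F_N\ge(1-\delta)^2\beta T-O(1),\qquad G\le\frac{(\beta-\alpha)T}{(1-\delta)^2}+O(1).
$$

The choice of $\delta$ gives $F_N-G\ge1$ for large $T$. Consequently

$$M(h_0)\ge D(h_0)=F_0\ge\theta^N.$$

**Step 6: the principal pays for this gap when everyone obeys.** Take a pair attaining $M(h_0)$. Let the teammates follow their part of it in the subtree of $h_0$, and obey elsewhere. Let the agent follow its part in that subtree, play $a^\circ$ at $h^\circ$, and obey elsewhere. Let $w\ge p^{n_0}$ be the probability of $h^\circ$ under the target.

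The deviation earns at least $wP_{a^\circ,j^*}(o^\circ)M(h_0)$. Obeying earns at most $wP_{j^*}(o^\circ)M(h_0)+K+T$. This is because paths that avoid $h_0$ have the same probabilities and payments as under the target, and total rewards are at most $T$. Therefore

$$\varepsilon\ge w\,\xi\,M(h_0)-K-T.$$

Since $\varepsilon\le\beta T$, we conclude that

$$
K\ge p^{n_0}\,\xi\,\theta^{\lfloor\delta T/n\rfloor}-(1+\beta)T ,
$$

which is at least $e^{cT}$ for some $c>0$ and all large $T$. ∎

### A.6 General MDPs (Proof of Proposition 5.1)

**Part (i).** Shift each $z_s$ so that $\min_jP_j\cdot z_s=Z$. Its range is at most $Z$, so $z_s\ge0$. With $\ell$ steps remaining, offer $y_\ell z_s$, where now

$$y_\ell=\frac1\tau+\sum_{d=1}^{\ell-1}(1+\kappa y_d).$$

With $d$ steps remaining, the obedient agent's expected reward plus payment in the current step lies in $[Zy_d,\ Zy_d+1+\kappa y_d]$. This holds for every state and every action of the teammates. So, at a state with $\ell$ steps remaining, the obedient continuation values after the different outcomes lie in an interval of length $y_\ell-1/\tau$.

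A single deviation to $a$ against $j$ therefore gains at most

$$1-\tau_{a,j}y_\ell+\tau_{a,j}(y_\ell-1/\tau)\le0.$$

The performance difference identity gives IC. The cost is at most $(Z+\kappa)\sum_{\ell\le T}y_\ell$, and the recurrence $y_{\ell+1}=(1+\kappa)y_\ell+1$ gives the stated bounds.

**Part (ii).** Shift $z_s$ so that $P_{j^*}\cdot z_s=Z$, which again makes it nonnegative. With $\ell$ steps remaining, offer $(\ell+1/\tau)z_s$.

If everyone obeys afterwards, expected future payments do not depend on the next state. Continuation values therefore lie in an interval of length $\ell-1$. A deviation to $a$ against any current action $j$ gains at most

$$1-\tau_{a,j}(\ell+1/\tau)+\tau_{a,j}(\ell-1)\le-\tau<0.$$

The cost is $Z\sum_{\ell=1}^T(\ell+1/\tau)\le ZT(T+1/\tau)$. ∎
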